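# How Close Can the Quadratic Score of a Clustering Come to the Entropy Bound?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hard and smooth quadratic scores rank clustering solutions without penalizing the number of clusters. In the population, neither score can exceed minus the differential entropy of the data. We ask how closely this bound can be approached, in the worst case over densities on $\mathbb R^p$, when any number of clusters is allowed. For the hard score we find the exact shortfall, $\kappa_p=\frac12\log(\pi p)-1+o(1)$. For the smooth score the answer depends on the scatter constraint. The shortfall is asymptotic to $\frac32(p/2)^{1/3}$ for a common scatter matrix, and has order $p^{1/3}$ under any fixed eigenvalue-ratio bound. Without a constraint it falls to between $\kappa_p$ and $\kappa_p+2$, because the tails of very flat clusters can be hidden in a set of Nikodym type.

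**Keywords:** cluster validation; model selection; classification likelihood; differential entropy; Nikodym sets

**MSC:** 62H30; 62B10; 28A75

## 1. Introduction

A criterion for choosing among clusterings should prefer meaningful groups to an arbitrary fine dissection of the data. Coraggio and Coretto [1] proposed the hard and smooth quadratic scores as such criteria. In [2] they gave conditions under which bootstrap estimates of these scores converge to population values. In large samples, therefore, any resistance to fine dissections must come from the population scores themselves. We measure this resistance by asking what score can be reached for every distribution, whatever its cluster structure.

The hard score is a classification log-likelihood [3], and is also the objective of cross-entropy clustering [4]. The smooth score is the conditional classification likelihood studied by Baudry [5]. Population optima of hard criteria have been analyzed by Gallegos and Ritter [6] and, for a known scatter, by Rajkowski [7]. Dumont [8] proved that the optimal number of clusters is finite for compact families of densities bounded above and below.

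The closest quantitative results come from entropy-constrained quantization, which corresponds to the hard score with a small common scatter. Gish and Pierce [9] treated dimension one. In dimension $p$, Zador's bounds [10] put the loss at $\frac12\log p+O(1)$; see [11,12] for recent bounds and constructions. We know of no corresponding result for the smooth score.

Our main contribution is to determine the order of the worst-case gap between the best smooth score and the entropy bound. The table summarizes the results, with $\kappa_p$ defined in (3).

| Scatter matrices | Hard score | Smooth score |
|---|---|---|
| Common | in $[\kappa_p,\kappa_p+0.9]$ | $\frac32(p/2)^{1/3}+O(p^{2/9})$ |
| Fixed eigenvalue-ratio bound | in $[\kappa_p,\kappa_p+0.9]$ | of order $p^{1/3}$ |
| Unconstrained | exactly $\kappa_p$ | in $[\kappa_p,\kappa_p+2]$ |

The first two entries for the hard score are essentially Zador's bounds. The other four are, to our knowledge, new.

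Section 2 defines the problem. Section 3 states the results, Section 4 discusses what they mean for cluster selection, and Section 5 concludes. All proofs are in Appendix A.

## 2. Quadratic Scores and Their Deficits

A clustering solution $\theta$ is a finite list of triplets $(\pi_k,\mu_k,\Sigma_k)$, with positive sizes summing to one and positive definite scatter matrices. Write $\phi(\cdot;\mu,\Sigma)$ for the Gaussian density, $\phi_p$ for the standard one on $\mathbb R^p$, and $|A|$ for the volume of a set. Put

$$g_k(x)=\pi_k\phi(x;\mu_k,\Sigma_k),\qquad S=\sum_k g_k,\qquad \tau_k=g_k/S,\qquad \langle a\rangle=\sum_k\tau_ka_k .$$

In the normalization of [2, Proposition 3], the point-wise hard and smooth scores are

$$h(x,\theta)=\max_k\log g_k(x),\qquad t(x,\theta)=\sum_k\tau_k(x)\log g_k(x). \tag{1}$$

Let $\mathcal F_p$ be the class of bounded densities on $\mathbb R^p$ with finite second moments. Since $t\le h\le\log S$, both population scores $\int fh$ and $\int ft$ are at most $\int f\log f$.

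**Definition 1** (Deficits). *For $f\in\mathcal F_p$, the hard and smooth deficits of $\theta$ are*

$$D_H(f,\theta)=\int f(\log f-h),\qquad D_T(f,\theta)=\int f(\log f-t).$$

*For $1\le r<\infty$, let $\Theta(r)$ contain the solutions for which some positive definite $\Sigma$ satisfies $\Sigma\preceq\Sigma_k\preceq r\Sigma$ for all $k$. Let $\Theta(\infty)$ contain all solutions. The worst-case deficits are*

$$\Delta_H(p,r)=\sup_{f\in\mathcal F_p}\inf_{\theta\in\Theta(r)}D_H(f,\theta),\qquad \Delta_T(p,r)=\sup_{f\in\mathcal F_p}\inf_{\theta\in\Theta(r)}D_T(f,\theta).$$

We have $0\le D_H\le D_T$. As observed in [1,5],

$$D_T(f,\theta)=\mathrm{KL}(f\,\|\,S)+\int f\,\langle-\log\tau\rangle . \tag{2}$$

A small smooth deficit thus requires a Gaussian mixture that approximates $f$ and also leaves little uncertainty about the labels.

**Remark 1.** The class $\Theta(1)$ consists of the homoscedastic solutions. The class $\Theta(r)$ includes every solution whose scatter eigenvalues, pooled over clusters, have ratio at most $r$. Our upper bounds for finite $r$ use only $\Sigma_k=\sigma^2I$, so the results also hold for that narrower constraint.

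The basic constant is

$$\kappa_p=\log\Gamma\!\left(1+\frac p2\right)+\frac p2-\frac p2\log\!\left(1+\frac p2\right)=\frac12\log(\pi p)-1+o(1). \tag{3}$$

It equals $\mathrm{KL}(U\|\phi_p)$, where $U$ is uniform on the centered ball of radius $\sqrt{p+2}$. It increases with $p$, starting from $\kappa_0=0$. For example, $\kappa_1\approx0.176$, $\kappa_2\approx0.307$ and $\kappa_{100}\approx1.89$.

## 3. Theoretical Analysis

In the statements of this section, $C$ denotes an absolute constant.

### 3.1. Solutions with a Common Scatter

We first place the centers at random, following Zador [10]. Let $\{\omega_k\}$ be a Poisson process of intensity $\rho$ on $\mathbb R^p$. Put $\gamma_k=\phi_p(\omega_k)/\rho$ and

$$c_H(p,\rho)=-\mathbb E\max_k\log\gamma_k,\qquad c_T(p,\rho)=-\mathbb E\,\frac{\sum_k\gamma_k\log\gamma_k}{\sum_k\gamma_k}. \tag{4}$$

**Proposition 1** (Random centers). *The constants in (4) are finite. For every $f\in\mathcal F_p$ and $\rho,\sigma_0>0$,*

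$$\inf_\theta D_H(f,\theta)\le c_H(p,\rho),\qquad \inf_\theta D_T(f,\theta)\le c_T(p,\rho),$$

*where the infima run over solutions with a common scatter $\sigma^2I$, $\sigma\le\sigma_0$.*

**Proposition 2** (Values of the constants). *The following hold.*

1. $\inf_\rho c_H(p,\rho)=\kappa_p+\frac p2\log\Gamma(2+2/p)\le\kappa_p+0.9$.
2. $\inf_\rho c_T(p,\rho)\le\frac32(p/2)^{1/3}+\frac12\log p+C$.
3. $c_T(1,1/2)\le2$.

**Remark 2.** Part 1 is Zador's computation. Part 2 reflects a balance familiar from the random energy model near its freezing point [13]. Thinning the centers until squared distances grow by a factor $1+\varepsilon$ costs about $p\varepsilon^2/4$ in fit. It leaves a label entropy of about $1/\varepsilon$.

### 3.2. A Lower Bound for the Smooth Score

Carefully arranged centers with unequal sizes might be expected to overlap much less than random ones. The next result shows that, for a small common scatter, they gain nothing to leading order.

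**Proposition 3** (Cost of a fine solution). *Let $f\in\mathcal F_p$ be positive and continuously differentiable. Suppose that $\Sigma\preceq\Sigma_k\preceq r\Sigma$ for all $k$, and that*

$$\int\frac{\nabla f^\top\Sigma\,\nabla f}{f}\le1. \tag{5}$$

*Then, with $d=p/r^2$,*

$$D_T(f,\theta)\ge\tfrac32(d/2)^{1/3}-Cd^{2/9}.$$

**Remark 3.** If $f$ has finite Fisher information, (5) holds whenever $\Sigma$ is small enough. The number of clusters, their sizes and their centers are arbitrary.

### 3.3. Solutions with Unconstrained Scatter

To escape Proposition 3 we use flat clusters, each concentrated near a hyperplane. Their central parts will fill a cylinder evenly, while their outer parts pass through a set of negligible volume. The following result supplies the hyperplanes.

**Proposition 4** (Hiding the tails). *Let $p\ge2$ and $\eta>0$. Let $B\subset\mathbb R^{p-1}$ be a closed ball and $A$ a compact set disjoint from $B$. There is a random affine function $\zeta:\mathbb R^{p-1}\to\mathbb R$, taking values in a compact set $\mathcal Z$ of affine functions, such that:*

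1. *for $y\in B$, the variable $\zeta(y)$ has a density $w_y$, and $\int_B\|w_y-\mathbb I_{[0,1]}\|_1\,dy\le\eta$;*
2. *for $y\in A$, the set $\{\zeta(y):\zeta\in\mathcal Z\}$ has length at most $\eta$.*

**Remark 4.** This is a version for measures of Falconer's theorem on prescribed projections, from which he obtained Nikodym sets for hyperplanes [14]. Our proof adapts the digit construction of Kakeya sets [15,16].

**Proposition 5** (Unconstrained solutions). *For every $f\in\mathcal F_p$,*

$$\inf_{\theta\in\Theta(\infty)}D_H(f,\theta)\le\kappa_p,\qquad \inf_{\theta\in\Theta(\infty)}D_T(f,\theta)\le\kappa_{p-1}+2.$$

The sphere bound of quantization theory shows that the first inequality is sharp.

**Proposition 6** (Uniform distributions). *Let $f$ be uniform on a bounded set $A$ of positive volume. Then $\inf_{\theta\in\Theta(\infty)}D_H(f,\theta)=\kappa_p$. The infimum is attained if and only if $A$ is, up to a null set, a finite union of ellipsoids with disjoint interiors.*

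### 3.4. Worst-Case Deficits of the Hard and Smooth Scores

Combining these propositions answers our question.

**Theorem 1.** *Let $p\ge1$, $1\le r<\infty$ and $d=p/r^2$. Then*

$$\Delta_H(p,\infty)=\kappa_p,\qquad \kappa_p\le\Delta_H(p,r)\le\kappa_p+0.9, \tag{6}$$

$$\tfrac32(d/2)^{1/3}-Cd^{2/9}\le\Delta_T(p,r)\le\tfrac32(p/2)^{1/3}+\tfrac12\log p+C, \tag{7}$$

$$\kappa_p\le\Delta_T(p,\infty)\le\kappa_p+2. \tag{8}$$

## 4. Discussion

Theorem 1 limits the departure from Gaussian shape that the scores can tolerate. A solution with hard deficit above $\kappa_p$ loses to a packing of small balls whose positions ignore the groups. Under assumptions (A1)–(A3) of [2], the bootstrap score of a method converges to the population score of its limit solution. Resampling therefore does not reverse such a comparison in large samples.

As an example, take the uniform distribution on two disjoint equal squares, considered in [1]. The natural two-cluster solution has hard deficit $2\kappa_1\approx0.353$, whereas the infimum is $\kappa_2\approx0.307$. Finitely many ellipses cannot fill the corner of a square, so by Proposition 6 no number of clusters is optimal. In particular, the finiteness theorem of [8] does not extend to the full Gaussian family.

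It is reported in [2] that the smooth score tends to choose simpler solutions than the hard score. Our results quantify one form of this tendency and show that it depends on the scatter constraint. Let $f$ have independent coordinates, of which $\lfloor p^{1/4}\rfloor$ are logistic and the rest Gaussian. Both deficits of the best single cluster equal a positive constant times $\lfloor p^{1/4}\rfloor$. For fixed $r$ and large $p$:

- the hard score prefers some arbitrarily fine homoscedastic solutions to the single cluster;
- the smooth score prefers the single cluster to every solution in $\Theta(r)$ that satisfies (5);
- the smooth score prefers some unconstrained solutions to the single cluster.

These are population statements. Our constructions use very many clusters, and the one behind (8) uses extremely ill-conditioned scatter matrices. We do not claim that standard algorithms find them. Nor does (6) settle whether the sphere bound is attainable in quantization [11], since our cells each have their own scale.

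## 5. Conclusions

With the number of clusters unrestricted, the supremum of the hard score is within $\kappa_p$ of the entropy bound, and this constant is optimal. The smooth score has a worst-case gap of order $p^{1/3}$ under a fixed scatter constraint. Without a constraint, the two worst-case gaps differ by at most 2 in every dimension.

The leading constant in (7) for $1<r<\infty$ remains open, as do the exact additive constant in (8) and the number of clusters needed to approach these limits.

## Appendix A. Proofs

A *family* is a finite or countable collection of positive multiples $g_k$ of Gaussian densities, with finite total mass $\Pi=\sum_k\int g_k$. We define $S,\tau_k,h,t$ as in Section 2 and put $G=\sum_k\sqrt{g_k}$. By Jensen's inequality,

$$-h\le-t=2\langle\log g^{-1/2}\rangle\le2\log(G/S). \tag{A1}$$

Dividing a finite family by $\Pi$ gives a clustering solution. This subtracts $\log\Pi\le\Pi-1$ from both scores. For the standard facts on Poisson processes used below, see [17].

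**Proof of Proposition 1.** Let $k_a$ be the density proportional to $e^{-|x|/a}$. For $a,\eta\in(0,1)$, put $q=(1-\eta)f*k_a+\eta k_1$. This density is bounded, and $\log q$ is $1/a$-Lipschitz. As $a\to0$, dominated convergence gives

$$\int f\log q\to\int f\log\big((1-\eta)f+\eta k_1\big)\ge\int f\log f+\log(1-\eta).$$

So we can fix $q$ with $\mathrm{KL}(f\|q)$ as small as we wish.

Consider the random family

$$g_k(x)=\rho^{-1}q(\sigma\omega_k)\,\phi_p(\omega_k-x/\sigma).$$

It has common scatter $\sigma^2I$ and $\mathbb E\Pi=1$. For fixed $x$, stationarity shows that $\{g_k(x)/q(x)\}$ has the law of $\{\gamma_k\,q(x+\sigma\omega_k)/q(x)\}$. For $\sigma\le a$, the factor multiplying $\gamma_k$ lies between $e^{-|\omega_k|}$ and $e^{|\omega_k|}$. It tends to one as $\sigma\to0$.

In this representation, $\log q(x)-t(x)$ converges almost surely to $-\sum\gamma_k\log\gamma_k/\sum\gamma_k$. It is bounded below by a constant. By (A1), it is bounded above by

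$$2\log\sum_k\big(\gamma_ke^{|\omega_k|}\big)^{1/2}-2\log\big(\gamma_1e^{-|\omega_1|}\big),$$

where $\omega_1$ is the point nearest the origin. This bound is integrable and does not depend on $x$. Hence $c_T(p,\rho)$ is finite, and

$$\mathbb E\left[\int f(\log q-t)+\Pi-1\right]\to c_T(p,\rho)\qquad(\sigma\to0).$$

Also, $\mathbb EG(x)$ is bounded in $x$. We may therefore choose a realization with $\int fG<\infty$ for which the bracket is at most its mean.

Keep the first $N$ members of this family. Their smooth scores $t_N$ converge to $t$ almost everywhere under $f$, are bounded above, and satisfy $-t_N\le2\log(1+G)-2\log g_1$. Thus $\int ft_N\to\int ft$. Normalizing proves the claim for $D_T$. The same argument with $h$ in place of $t$ proves the claim for $D_H$. □

**Proof of Proposition 2.** Put $n=p/2$ and $e_k=|\omega_k|^2/2$. Define $u_0$ by $\rho(2\pi)^n=\Gamma(n+1)u_0^{-n}$. The $e_k$ form a Poisson process with mean number $(u/u_0)^n$ of points in $[0,u]$, and

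$$-\log\gamma_k=\log\Gamma(n+1)-n\log u_0+e_k. \tag{A2}$$

*Part 1.* We have $\mathbb E\min_ke_k=u_0\Gamma(1+1/n)$. Minimizing over $u_0$ gives the stated value. By convexity of $\log\Gamma$, the function $x^{-1}\log\Gamma(2+x)$ is increasing. So $n\log\Gamma(2+1/n)\le\frac12\log6<0.9$.

*Part 2.* By enlarging $C$ we may assume $\varepsilon:=n^{-1/3}\le1/4$. Take $u_0=n/(1-\varepsilon)$. Stirling's formula gives

$$\log\Gamma(n+1)-n\log u_0+u_0=\frac1{2\varepsilon}+\frac12\log n+O(1). \tag{A3}$$

The points $s_k=e_k-u_0$ have mean counting function $M(s)=(1+(1-\varepsilon)s/n)^n$. For $s\ge0$, the bounds $u-u^2/2\le\log(1+u)\le u$ give

$$(1-\varepsilon)e^{(1-\varepsilon)s}\Big(1-\frac sn-\frac{s^2}{2n}\Big)\le M'(s)\le e^{(1-\varepsilon)s}.$$

Consequently $\int_0^\infty e^{-s}dM\ge1/\varepsilon-2$ and $\int_0^\infty e^{-2s}dM\le1$.

Let $Z=\sum_ke^{-s_k}$ and

$$\Psi(u)=-\log\mathbb Ee^{-uZ}=\int\big(1-\exp(-ue^{-s})\big)\,dM(s).$$

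For $0\le u\le1$, the two integral bounds give $\Psi(u)\ge u(1/\varepsilon-3)$. For $u\ge1$, we have both $\Psi(u)\ge\Psi(1)$ and

$$\Psi(u)\ge\tfrac12M(\log u)\ge\tfrac12\big(1+\tfrac14\log u\big)^2.$$

Averaging these last two bounds on $[1,\infty)$ yields

$$\mathbb EZ^{-1}=\int_0^\infty e^{-\Psi(u)}du\le\frac1{1/\varepsilon-3}+Ce^{-1/(2\varepsilon)}\le\varepsilon+C\varepsilon^2 .$$

By the Mecke formula,

$$\mathbb E\frac{\sum_ks_ke^{-s_k}}Z\le\int_0^\infty se^{-s}\,\mathbb E\frac1{e^{-s}+Z}\,dM(s)\le\frac{\mathbb EZ^{-1}}{\varepsilon^2}\le\frac1\varepsilon+C.$$

Together with (A2) and (A3), this proves Part 2.

*Part 3.* Here the $|\omega_k|$ form a unit-rate process on $(0,\infty)$, so the smallest energy $e_1$ has mean one. The weighted mean of the $e_k-e_1$ is at most $\sum_k(e_k-e_1)e^{-(e_k-e_1)}$. Given $e_1$, this sum has expectation

$$\int_0^\infty se^{-s}(2s+2e_1)^{-1/2}ds\le\sqrt{\pi/8}.$$

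Hence $c_T(1,1/2)\le\frac12\log(\pi/2)+1+\sqrt{\pi/8}<2$. □

**Proof of Proposition 3.** A linear change of variables preserves $D_T$ and (5), so we take $\Sigma=I$. Then $P_k=\Sigma_k^{-1}$ satisfies $P_k\preceq I$ and $\operatorname{tr}P_k\ge p/r$. Since $D_T\ge0$, enlarging $C$ covers $d\le16$. For $d>16$, set

$$\varepsilon=(2/d)^{1/3}\le\tfrac12,\qquad s=\frac\varepsilon{2r},\qquad\lambda=\frac{\varepsilon p}r,\qquad\eta=\varepsilon^{1/3},\qquad b=\varepsilon^{-2/3}.$$

These satisfy

$$s\lambda=1/\varepsilon,\qquad ps^2=1/(2\varepsilon),\qquad p/\lambda^2=\varepsilon/2,\qquad\lambda\ge2/\varepsilon^2.$$

Expectations are under $f$. Put $Y_k=-\log\tau_k$, $\mathcal K=\mathrm{KL}(f\|S)$ and $\mathcal E=\mathbb E\langle Y\rangle$, so that $D_T=\mathcal K+\mathcal E$. We may assume $\mathcal K\le3/(2\varepsilon)$, since otherwise the claim holds. Define

$$\xi_k=P_k(x-\mu_k),\qquad v_k=|\xi_k|^2-\operatorname{tr}P_k,\qquad m=\langle\xi\rangle .$$

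Writing $\nabla^2$ for the Laplacian, direct differentiation gives

$$\nabla\log S=-m,\quad\frac{\nabla^2S}S=\langle v\rangle,\quad\nabla Y_k=\xi_k-m,\quad\nabla^2Y_k=\operatorname{tr}P_k+\langle v\rangle-|m|^2. \tag{A4}$$

*Step 1: consequences of a good fit.* Under the $k$-th Gaussian, $v_k$ is a sum of $p$ independent centered $\chi_1^2$ variables with coefficients in $(0,1]$. Its log-moment generating function at $\pm s$ is therefore at most

$$\frac{ps^2}{1-2s}\le\frac1{2\varepsilon}+1.$$

For functions $u_k$ of at most quadratic growth, Jensen's inequality gives

$$\mathbb E\log\langle e^u\rangle=\mathcal K+\mathbb E\log\frac{\sum_kg_ke^{u_k}}f\le\mathcal K+\log\sum_k\int g_ke^{u_k}.$$

Let $R=s^{-1}\log\langle e^{s|v|}\rangle$, so that $R\ge\langle|v|\rangle$. Taking $u_k=sv_k$ and then $u_k=s|v_k|$ gives

$$s\,\mathbb E\langle v\rangle\le\mathcal K+\frac1{2\varepsilon}+1,\qquad\mathbb ER\le3\lambda. \tag{A5}$$

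*Step 2: integration by parts.* Let $A>0$ be smooth. Suppose that $\nabla\log A$ has at most linear growth and $\nabla^2A/A$ has at most quadratic growth. Then $f\nabla\log A$ and its divergence are integrable, so (5) gives

$$\mathbb E\frac{\nabla^2A}A=\mathbb E|\nabla\log A|^2-\mathbb E[\nabla\log A\cdot\nabla\log f]\ge\frac12\mathbb E|\nabla\log A|^2-\frac12. \tag{A6}$$

This is the computation behind the Donsker–Varadhan formula for Fisher information [18]. Taking $A=S$ and using (A4) and (A5),

$$\mathbb E|m|^2\le2\,\mathbb ER+1\le7\lambda. \tag{A7}$$

*Step 3: a test function containing the label entropy.* Put

$$\tilde g_k=g_ke^{-v_k/\lambda},\qquad A=\sum_k\tilde g_k(Y_k+b).$$

Since $Y_k+b\ge1$, (A4) shows that $A$ meets the growth conditions of Step 2.

Let $\beta=1+2/\lambda$, so that $\beta\le1+\varepsilon^2$ and $\beta^2\le2$. The vector $\tilde\xi_k=-\nabla\log\tilde g_k=(I+2P_k/\lambda)\xi_k$ satisfies $|\tilde\xi_k|\le\beta|\xi_k|$ and $\tilde\xi_k\cdot\xi_k\ge|\xi_k|^2$. Hence

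$$\frac{\nabla^2\tilde g_k}{\tilde g_k}\le\beta^2|\xi_k|^2-\operatorname{tr}P_k\le\beta^2v_k+\frac{6p}\lambda=\beta^2v_k+3\varepsilon\lambda .$$

The product rule gives $\nabla^2A=\sum_k[(Y_k+b)\nabla^2\tilde g_k-\tilde g_kq_k]$, where

$$q_k=2\tilde\xi_k\cdot(\xi_k-m)-\nabla^2Y_k.$$

Using (A4) and $2\beta|\xi_k||m|\le\eta|\xi_k|^2+2|m|^2/\eta$, we find

$$q_k\ge(1-\eta)\frac pr-2|v_k|-R-\frac{2|m|^2}\eta. \tag{A8}$$

At each $x$, define

$$\tilde\tau_k=\frac{\tilde g_k}{\sum_j\tilde g_j},\qquad a=\sum_k\tilde\tau_k(Y_k+b)\ge b,\qquad\nu_k=\frac{\tilde\tau_k(Y_k+b)}a.$$

Write $\tilde\tau(\cdot)$ and $\nu(\cdot)$ for averages under these two probability vectors. Then

$$\frac{\nabla^2A}A\le\beta^2\nu(v)+3\varepsilon\lambda-\frac{\tilde\tau(q)}a. \tag{A9}$$

*Step 4: returning to the weights $\tau_k$.* By Jensen's inequality,

$$\log\frac{\tilde\tau_k}{\tau_k}=-\frac{v_k}\lambda-\log\langle e^{-v/\lambda}\rangle\le\frac{|v_k|+R}\lambda,\qquad s\,\tilde\tau(|v|)\le\tilde\tau\Big(\log\frac{\tilde\tau}\tau\Big)+sR.$$

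Since $1/\lambda\le s/2$, it follows that $\tilde\tau(|v|)\le3R$.

Next, $\nu(e^{v/\lambda})\,\langle e^{-v/\lambda}\rangle=(\langle Y\rangle+b)/a$. Applying Jensen's inequality to both factors gives

$$\nu(v)\le\langle v\rangle+\lambda\log\frac{\langle Y\rangle+b}a.$$

Insert these bounds and (A8) into (A9). With $\vartheta=(1-\eta)/\beta^2$, and recalling that $p/r=\lambda/\varepsilon$, we obtain

$$\frac{\nabla^2A}{\beta^2\lambda A}\le\frac{\langle v\rangle}\lambda+\log\frac{\langle Y\rangle+b}a-\frac\vartheta{\varepsilon a}+3\varepsilon+\frac{7R+2|m|^2/\eta}{b\lambda}.$$

Two uses of $\log z\le z-1$ eliminate $a$:

$$\log\frac{\langle Y\rangle+b}a-\frac\vartheta{\varepsilon a}\le\varepsilon(\langle Y\rangle+b)-2-\log\vartheta .$$

Now take expectations and apply (A5)–(A7). Each of $\varepsilon b$, $-\log\vartheta$, $1/(\eta b)$, $\varepsilon$ and $1/\lambda$ is $O(\varepsilon^{1/3})$. Therefore

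$$\frac{\mathbb E\langle v\rangle}\lambda+\varepsilon\mathcal E\ge2-C\varepsilon^{1/3}.$$

By (A5), the first term is at most $\varepsilon\mathcal K+\frac12+\varepsilon$. Thus $\mathcal K+\mathcal E\ge3/(2\varepsilon)-C\varepsilon^{-2/3}$, which is the claim. □

**Proof of Proposition 4.** By separation and compactness, there are finitely many affine functions, each positive on $B$, such that at every point of $A$ one of them is negative. Let $(\tilde\ell_u)_{0\le u\le1}$ be a piecewise linear path of affine functions that starts at the constant 1 and joins them in turn.

Put $\ell_u=e^{-Lu}\tilde\ell_u$. For $L$ large enough there is a constant $C_0=C_0(A,B)$ such that $u\mapsto\ell_u(y)$:

- is nonincreasing and at least $1/C_0$, for $y\in B$;
- has a zero, for $y\in A$;
- is $C_0$-Lipschitz and bounded by $C_0$ in absolute value, for $y\in A\cup B$.

For $N\ge2$, take independent digits $\alpha_1,\dots,\alpha_N$, uniform on $\{0,\dots,N-1\}$, and an independent $U$, uniform on $[0,1]$. Define the random affine function

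$$Z=\sum_{j=1}^N\alpha_jN^{-j}\ell_{j/N}+UN^{-N}\ell_1 .$$

On $A\cup B$ we have $|Z|\le C_0$, and the terms after the $j$-th have absolute sum at most $C_0N^{-j}$.

For $y\in B$, monotonicity puts the sum of those terms in $[0,N^{-j}\ell_{j/N}(y)]$. Different digit strings therefore give intervals of values with disjoint interiors. Each interval has probability $N^{-N}$ and length $N^{-N}\ell_1(y)$. So $Z(y)$ has a density bounded by $C_0$, for every $N$.

For $y\in A$, some $j$ satisfies $|\ell_{j/N}(y)|\le C_0/N$. Fixing the first $j-1$ digits then confines $Z(y)$ to an interval of length $4C_0N^{-j}$. So the range of $Z(y)$ has length at most $4C_0/N$.

Fix $\delta\le1/(2C_0)$ and points $b_1,\dots,b_M\in[0,1]$. Let $\zeta=b_I+\delta Z$, where $I$ is independent and uniform on $\{1,\dots,M\}$. Its possible values form a compact set $\mathcal Z$. For $y\in B$, the density $w_y$ is an average of $M$ translates of a density that is bounded by $C_0/\delta$ and supported in $[-C_0\delta,C_0\delta]$.

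Choose the $b_i$ independently and uniformly. The mean of $w_y$ is then within $2C_0\delta$ of $\mathbb I_{[0,1]}$ in $L^1$. Its integrated variance is at most $C_0/(\delta M)$, and its support lies in a fixed interval of length 2. By the Cauchy–Schwarz inequality and Fubini's theorem, some choice of the $b_i$ gives

$$\int_B\|w_y-\mathbb I_{[0,1]}\|_1\,dy\le|B|\Big(2C_0\delta+\sqrt{2C_0/(\delta M)}\Big).$$

Choose $\delta$, and then $M$, so that this bound is at most $\eta$. It does not depend on $N$. For $y\in A$, the range of $\zeta(y)$ has length at most $4C_0M\delta/N$, which is at most $\eta$ for large $N$. □

**Proof of Proposition 5.** *Step 1: packings.* Let $Q$ be a compact convex body, and $\ell$ a bounded function on $Q$ with average $-\kappa$. Fix $L,\eta>0$ and put $g_0=\eta\phi_p$.

Vitali's covering theorem gives a sequence of finite packings of $\{|x|<L\}$ by disjoint homothetic copies $Q_j$ of $Q$, whose largest diameter and uncovered volume tend to zero. Let $V=\bigcup_jQ_j$, and transport $\ell$ to each copy. Let $\bar f$ equal the average $\bar f_j$ of $f$ on $Q_j$, and zero off $V$. Copies with $\bar f_j=0$ have probability zero and will receive no components.

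Along the sequence, $\bar f\to f\,\mathbb I\{|x|<L\}$ in $L^1$. This is clear for continuous $f$, and follows in general because averaging is an $L^1$ contraction. Moreover,

$$\int_Vf\log\bar f=\int\bar f\log\bar f,\qquad\int_Vf\ell=-\kappa\int\bar f+o(1).$$

Refining the packing and then letting $L\to\infty$, we conclude that

$$\mathcal I:=\int_Vf(\log\bar f+\ell)+\int_{V^c}f\log g_0\longrightarrow\int f\log f-\kappa. \tag{A10}$$

*Step 2: the hard score.* Let $Q$ be the centered ball of radius $\sqrt{p+2}$ and $\ell=\log(|Q|\phi_p)$, so that $\kappa=\kappa_p$. For each $j$, transport the function $|Q|\phi_p$ by the homothety from $Q$ to $Q_j$, and multiply it by $\bar f_j$. Together with $g_0$, these functions form a family with $\Pi\le1+\eta$ and $\int fh\ge\mathcal I$. Normalize, apply (A10), and let $\eta\to0$.

*Step 3: flat clusters in one cylinder.* For $p=1$, the smooth bound follows from Propositions 1 and 2. Let $p\ge2$, and let $B\subset\mathbb R^{p-1}$ be the centered closed ball of radius $\sqrt{p+1}$. Write $x=(y,z)$ and take

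$$Q=B\times[0,1],\qquad\ell(x)=\log(|B|\phi_{p-1}(y)),\qquad\kappa=\kappa_{p-1}.$$

Put $\rho=1/2$ and $\psi=\sqrt{\phi_1}$. Let $\gamma_k$ be the variables in (4) for dimension one.

Take compact sets $A_n$ increasing to $B^c$. Apply Proposition 4 with tolerance $2^{-n}/(1+|A_n|)$, obtaining a law $\mathsf P_n$ on a compact set $\mathcal Z_n$. The compact set

$$N_n=\{(y,\zeta(y)):y\in A_n,\ \zeta\in\mathcal Z_n\}$$

has volume at most $2^{-n}$. Choose $\delta_n>0$ so that its $\delta_n$-neighborhood has volume at most $2^{1-n}$. Then choose $0<s_n\le2^{-n}$ with $s_n^{-1}\psi(\delta_n/s_n)\le1/n$.

Let $\{\zeta_k\}$ be a Poisson process with mean measure $(\rho/s_n)\mathsf P_n$. Define the finite family

$$g_k(x)=\rho^{-1}|B|\,\phi_{p-1}(y)\,\phi_1(a_k),\qquad a_k=\frac{\zeta_k(y)-z}{s_n}. \tag{A11}$$

Each member is a multiple of a nondegenerate Gaussian density, because $(y,z)\mapsto(y,a_k)$ is an invertible affine map. Integration shows that $\mathbb E\Pi=|Q|$, and that $\mathbb E\int G$ is finite and independent of $n$.

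For fixed $x$, the $a_k$ form a Poisson process on $\mathbb R$. Call its mean measure $\Lambda_{n,x}$. We claim that, for almost every $x$,

$$\int\psi\,d\big|\Lambda_{n,x}-\rho\,\mathbb I_Q(x)\,\mathrm{Leb}\big|\to0. \tag{A12}$$

For $y\in B$, the measure $\Lambda_{n,x}$ has density $a\mapsto\rho\,w_y(z+s_na)$. The integral of the left side of (A12) over $B\times\mathbb R$ is thus at most

$$\rho\int\psi(a)\big(2^{-n}+2|B|s_n|a|\big)\,da.$$

This is summable in $n$, which proves the claim on $B\times\mathbb R$.

For $y\notin B$, we have $y\in A_n$ eventually. By the Borel–Cantelli lemma, almost every such $x$ eventually lies outside the $\delta_n$-neighborhood of $N_n$. Then $\Lambda_{n,x}$ has mass $\rho/s_n$ and is carried by $\{|a|\ge\delta_n/s_n\}$. So the left side of (A12) is at most $\rho/n$, and the claim is proved.

Two Poisson processes with mean measures $\Lambda$ and $\Lambda'$ can be coupled so that their unmatched points have mean measure $|\Lambda-\Lambda'|$. At fixed $x$, both $g_k$ and $|g_k\log g_k|$ are bounded by a constant times $\psi(a_k)$. Hence (A12) implies that $(\sum g_k,\sum g_k\log g_k)$ converges in law. For $x\notin Q$ the limit is $(0,0)$. For $x\in Q$ it is the corresponding pair of sums for the numbers $e^{\ell(x)}\gamma_k$.

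*Step 4: assembling the cylinders.* Fix a packing from Step 1. Transport an independent copy of (A11) to each $Q_j$ and multiply it by $\bar f_j$. Add $g_0$. The combined family has $\mathbb E\Pi\le1+\eta$. Call its smooth score $t_n$.

Let $X\sim f$ be independent of the family. By Step 3, $t_n(X)$ converges in law to $t_\infty(X)$. Off $V$, the limit equals $\log g_0$. On $V$, it is the smooth score of the numbers $g_0$ and $\{\bar fe^\ell\gamma_k\}$.

By (A1), $-t_n\le2\log(1+G)-2\log g_0$. Also $\mathbb EG(X)\le\|f\|_\infty\,\mathbb E\int G$ is bounded in $n$, and $\log g_0(X)$ is integrable. The negative parts of $t_n(X)$ are therefore uniformly integrable, so

$$\liminf_n\mathbb Et_n(X)\ge\mathbb Et_\infty(X).$$

At $x\in V$, let $t'$ and $S'$ be the limiting score and sum with $g_0$ omitted. Put $\tau_0=g_0/(g_0+S')$. Since $\log g_0\ge\log\tau_0+\log S'\ge\log\tau_0+t'$,

$$t_\infty=(1-\tau_0)t'+\tau_0\log g_0\ge t'+\tau_0\log\tau_0\ge t'-\sqrt{\tau_0}.$$

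Proposition 2 gives $\mathbb Et'\ge\log\bar f+\ell-2$. Furthermore, $\mathbb E\sqrt{\tau_0}\le\chi(\eta/\bar f)$, where

$$\chi(u)=\mathbb E\min\Big\{1,\Big(ue^{-\inf\ell}\Big/\sum_k\gamma_k\Big)^{1/2}\Big\}.$$

This function is bounded and continuous, with $\chi(0)=0$. Choosing realizations and normalizing them gives

$$\sup_\theta\int f\,t(\cdot,\theta)\ge\mathcal I-2-\eta-\int_Vf\,\chi(\eta/\bar f).$$

Refine the packing and let $L\to\infty$. By (A10), the right side tends to

$$\int f\log f-\kappa_{p-1}-2-\eta-\int_{\{f>0\}} f\,\chi(\eta/f).$$

The last two terms vanish as $\eta\to0$. □

**Proof of Proposition 6.** Let $U_E$ be uniform on a bounded set $E$ of positive volume. Among sets of a given volume, the centered ball uniquely minimizes the mean of $|x|^2$, up to null sets. It therefore minimizes $\mathrm{KL}(U_E\|\phi_p)$. For a ball of radius $u$, this divergence is $-p\log u+pu^2/(2p+4)$ plus a constant. Its minimum is $\kappa_p$, attained at $u^2=p+2$.

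By affine invariance, $\mathrm{KL}(U_E\|\phi)\ge\kappa_p$ for every Gaussian $\phi$. Equality holds exactly when $E$ is an ellipsoid, up to a null set, and $\phi$ has its mean and covariance.

Given $\theta$, partition $A$ into sets $A_k$ on which $g_k$ is maximal, and put $w_k=|A_k|/|A|$. Summing over $w_k>0$,

$$D_H(f,\theta)=\sum_kw_k\log\frac{w_k}{\pi_k}+\sum_kw_k\,\mathrm{KL}\big(U_{A_k}\,\|\,\phi(\cdot;\mu_k,\Sigma_k)\big)\ge\kappa_p .$$

Proposition 5 shows that $\kappa_p$ is the infimum. Equality forces every non-null $A_k$ to be an ellipsoid.

Conversely, suppose that finitely many ellipsoids $A_k$ partition $A$ up to null sets. Use their probabilities, means and covariances as $\theta$. Since $h\ge\log g_k$ on $A_k$, we get $D_H\le\kappa_p$. □

**Proof of Theorem 1.** Propositions 1, 2 and 5 give all the upper bounds. Proposition 6 and $D_T\ge D_H$ give the lower bounds in (6) and (8).

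For the lower bound in (7), we may assume $d\ge16$. Let $f_a=\phi(\cdot;0,a^2I)$ and

$$f=(1-p^{-1})\phi_p+p^{-1}f_a .$$

Take any $\theta\in\Theta(r)$, with associated matrix $\Sigma$.

If $\operatorname{tr}\Sigma\le1$, then (5) holds for $\phi_p$. Bounding $f$ below by each of its two weighted terms gives

$$D_T(f,\theta)\ge(1-p^{-1})D_T(\phi_p,\theta)+p^{-1}D_T(f_a,\theta)-\log2 .$$

By Proposition 3, this is at least $\frac32(d/2)^{1/3}-Cd^{2/9}$, after enlarging $C$.

If $\operatorname{tr}\Sigma>1$, some unit vector $e$ satisfies $e^\top\Sigma_ke\ge1/p$ for every $k$. The slab $\{|e\cdot x|\le a\}$ then has probability at most $a\sqrt p$ under $S$, and at least $1/(2p)$ under $f$. By (2) and the data-processing inequality,

$$D_T(f,\theta)\ge\mathrm{KL}(f\|S)\ge\frac1{2p}\log\frac1{a\sqrt p}-\log2 .$$

For $a$ small enough, depending only on $p$, this exceeds $\frac32(p/2)^{1/3}$. The two cases together prove (7). □

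## References

1. Coraggio, L.; Coretto, P. Selecting the number of clusters, clustering models, and algorithms. A unifying approach based on the quadratic discriminant score. *J. Multivar. Anal.* **2023**, *196*, 105181.
2. Coraggio, L.; Coretto, P. Asymptotic results for the estimation of the quadratic score of a clustering. *Mathematics* **2024**, *12*, 3417.
3. Biernacki, C.; Govaert, G. Using the classification likelihood to choose the number of clusters. *Comput. Sci. Stat.* **1997**, *29*, 451–457.
4. Tabor, J.; Spurek, P. Cross-entropy clustering. *Pattern Recognit.* **2014**, *47*, 3046–3059.
5. Baudry, J.-P. Estimation and model selection for model-based clustering with the conditional classification likelihood. *Electron. J. Stat.* **2015**, *9*, 1041–1077.
6. Gallegos, M.T.; Ritter, G. Strong consistency of k-parameters clustering. *J. Multivar. Anal.* **2013**, *117*, 14–31.
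7. Rajkowski, Ł. Analysis of the maximal posterior partition in the Dirichlet process Gaussian mixture model. arXiv:1606.03275.
8. Dumont, T. Adaptive clustering by minimization of the mixing entropy criterion. arXiv:2203.11517.
9. Gish, H.; Pierce, J.N. Asymptotically efficient quantizing. *IEEE Trans. Inf. Theory* **1968**, *14*, 676–683.
10. Zador, P.L. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inf. Theory* **1982**, *28*, 139–149.
11. Koch, T.; Vazquez-Vilar, G. Converse bounds for entropy-constrained quantization via a variational entropy inequality. arXiv:1507.08349.
12. Ling, C.W.; Li, C.T. Rejection-sampled universal quantization for smaller quantization errors. arXiv:2402.03030.
13. Derrida, B. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B* **1981**, *24*, 2613–2626.
14. Falconer, K.J. Sets with prescribed projections and Nikodym sets. *Proc. Lond. Math. Soc.* **1986**, *53*, 48–64.
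15. Sawyer, E. Families of plane curves having translates in a set of measure zero. *Mathematika* **1987**, *34*, 69–76.
16. Wolff, T. Recent work connected with the Kakeya problem. In *Prospects in Mathematics*; American Mathematical Society: Providence, RI, USA, 1999; pp. 129–162.
17. Last, G.; Penrose, M. *Lectures on the Poisson Process*; Cambridge University Press: Cambridge, UK, 2017.
18. Donsker, M.D.; Varadhan, S.R.S. Asymptotic evaluation of certain Markov process expectations for large time, I. *Commun. Pure Appl. Math.* **1975**, *28*, 1–47.
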